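# On the Resolution of Minimum-Size Nearest Neighbor Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearest neighbor (NN) representation of a Boolean function has two costs: the number of anchors, and the resolution, which is the number of bits per anchor entry. We ask how much resolution it takes to attain the minimum number of anchors. We construct explicit functions of NN complexity $m$ for which every $m$-anchor representation has resolution $2^{\Omega(m)}$, although $m+1$ anchors of resolution $O(m)$ suffice. For $n$ inputs, $m$ can range from $O(n)$ to $2^{\Omega(\sqrt n)}$. The bound is nearly sharp: polynomial resolution always suffices when $m\le n+1$, and resolution $2^{O(m\log m)}$ suffices otherwise.

## I. Introduction

In the nearest neighbor model of Hajnal, Liu and Turán [1], a Boolean function is stored as a set of labeled points. Kilic, Sima and Bruck [2] measure this storage by the number of points and by their precision. This paper studies what minimizing the first quantity does to the second.

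**Definition 1.** An *NN representation* of $f:\{0,1\}^n\to\{0,1\}$ is a finite set of labeled points of $\mathbb R^n$, called *anchors*, such that every anchor at minimum Euclidean distance from an input $X$ has label $f(X)$. The least number of anchors is $NN(f)$. A representation attaining it is *optimal*.

**Definition 2.** The *resolution* of a reduced fraction $a/b$ is $\lceil\log_2(1+\max\{|a|,|b|\})\rceil$. The resolution of a representation is the largest resolution of an anchor entry.

Small perturbations preserve a representation, so rational optimal representations exist. In the known examples they are cheap. Periodic symmetric functions have optimal representations of resolution $O(\log n)$, and a symmetric function with three anchors needs $\Omega(\log n)$ [2]. For threshold functions, two anchors of resolution $O(n\log n)$ suffice [2], which is the worst-case length of their weights [7]. Later constructions spend additional anchors to keep the resolution low [3], [6]. To our knowledge, no superpolynomial lower bound on the resolution of optimal representations was known.

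Exponentially long coordinates are familiar for order types [8] and disk graphs [9], and Delaunay triangulations satisfy a related universality theorem [10]. We borrow the idea of repeated squaring from that literature. There, however, the combinatorial structure is prescribed. A truth table does not say which anchor serves an input, and the anchors may use all $n$ dimensions to avoid the intended configuration.

### A. The Price of the Last Anchor

**Theorem 1.** *There is an absolute constant $M$ with the following property. If $m$ is a power of two and $M\log_2^2m\le n\le m/M$, then there is an explicit $n$-input Boolean function $f$ such that:*

1. *$NN(f)=m$;*
2. *every $m$-anchor representation of $f$ has resolution at least $2^{m/100}$;*
3. *$f$ has an $(m+1)$-anchor representation of resolution $O(m)$.*

The two ends of the range give the following.

**Corollary 1.1.** *For all large $n$, some $n$-input function with $NN(f)=O(n)$ needs resolution $2^{\Omega(n)}$ in every optimal representation. Some $n$-input function needs resolution $2^{2^{\Omega(\sqrt n)}}$ in every optimal representation.*

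Thus a single entry of an optimal representation may have to be far longer than the truth table.

### B. Contributions and Organization

- Section II proves upper bounds. They show that the exponent in Theorem 1 is optimal up to a logarithmic factor, and that the condition $m\ge Mn$ is optimal up to the constant.
- Section III constructs $f$, determines $NN(f)$ exactly, and identifies the anchors of every optimal representation.
- Section IV proves the resolution lower bound.

The proofs are in the Appendix.

From now on, inputs lie in $\{\pm1\}^n$, which changes resolutions by $O(1)$. The *score* of an anchor $a$ is
$$\ell_a(x)=2\langle a,x\rangle-\|a\|^2=n-\|x-a\|^2 .$$
The nearest anchors are those of highest score. We write $e_s$ for a unit coordinate vector and $\mathbf 1_Y$ for the indicator vector of a set $Y$.

## II. Upper Bounds on the Resolution

**Theorem 2.** *Let $f$ have $n$ inputs, and let $m=NN(f)$.*

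*(a) If $m\le n+1$, some optimal representation has resolution $n^{O(1)}$.*

*(b) Some representation with at most $2m$ anchors has resolution $(mn)^{O(1)}$.*

*(c) Some optimal representation has resolution $(mn)^{O(m)}$.*

Part (a) extends the full-rank construction of [2]. Part (b) applies the extra-coordinate idea of DiCicco, Podolskii and Reichman [5] to each half of the cube. Part (c) uses a theorem of Grigoriev and Pasechnik [11]. In each case the only nonlinear constraint is that the slope of a score determines its constant term.

## III. The Function and Its NN Complexity

Let $m=2^k$, $N=m/4$, $b=3k$ and $S=64(2^b-1)$. Let $J\ge3$ be an odd absolute constant, fixed in the proof of Lemma 3. We then take $M$ sufficiently large, so $m$ is large too.

**Variables.** The coordinates are divided as follows.

- There are $k$ *blocks*, each with two halves. A half consists of $b$ *groups* of 64 variables, and the variables of group $j=0,\dots,b-1$ have weight $2^j$. The weighted sums of the halves of block $t$ are $U_t(x)$ and $V_t(x)$. Each takes every even value in $[-S,S]$. Define $h_t$ by $\langle h_t,x\rangle=U_t(x)+V_t(x)$.
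- There is a set $T$ of $J$ variables, with sum $T(x)$.
- There are sets $Y_0,Y_1,Y_2$ of 12 variables each, indexed modulo 3.
- There are two further coordinates $p,q$. All others are padding.

**Squares.** Let $\mu_1,\dots,\mu_N$ be the reflected Gray code on $\{\pm1\}^{k-2}$, with positions numbered $3,\dots,k$. Partition $\{\pm1\}^k$ into the squares
$$A_g=(-,+,\mu_g),\quad B_g=(-,-,\mu_g),\quad C_g=(+,+,\mu_g),\quad D_g=(+,-,\mu_g).$$
Give these vertices the distinct priorities
$$\pi_{B_g}=-3g,\qquad \pi_{D_g}=3g-2,\qquad \pi_{A_g}=3g-1,\qquad \pi_{C_g}=3g .$$

Put $w_g=\pm\mathbf 1_{Y_g}$ and $\xi_g=\pm e_p$, where the pair of signs runs through its four possibilities according to $g \bmod 4$. Then, for every coordinate $s$, choose a distinct *probe* index $g(s)\in(N/2,3N/4]$ and redefine $\xi_{g(s)}=e_s$. We require:

- (P1) $s\notin Y_{g(s)}\cup Y_{g(s)+1}$.
- (P2) If $s$ lies in block $t\ge3$, then $\mu_{g(s)}$ and $\mu_{3N/4}$ agree in position $t$.

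The code words with indices in $(N/2,3N/4]$ form a subcube. Each $s$ therefore has at least $N/12-1\ge n$ permitted indices, and a greedy choice works. Write $s_g$ for the coordinate supporting $\xi_g$, and put $W_g(x)=\langle w_g,x\rangle$ and $X_g(x)=\langle\xi_g,x\rangle$.

**The function.** Call positive parameters *admissible* if each term of
$$1,\ \varepsilon_1,\ \kappa_1,\ \dots,\ \varepsilon_N,\ \kappa_N,\ mJ\theta$$
is at most $1/100$ of the preceding term. For $\sigma\in\{\pm1\}^k$, define
$$L_\sigma(x)=\sum_t\sigma_t\langle h_t,x\rangle+\theta\pi_\sigma T(x)+
\begin{cases}\varepsilon_gW_g(x)+\kappa_g\bigl(X_g(x)-1\bigr),&\sigma=D_g,\\0,&\text{otherwise.}\end{cases}$$

At any input, the difference of two distinct forms is an integer combination of $1,\varepsilon_1,\kappa_1,\dots,\theta$. The coefficients of the $\varepsilon_g$ and $\kappa_g$ have absolute value at most 12. The coefficient of $\theta$ has absolute value at most $2mJ$, and is nonzero because $T(x)$ is odd. Hence the first nonzero coefficient determines the sign, and the difference has absolute value at least $\theta$.

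**Definition 3.** Set $f(x)=1$ exactly when the $\sigma$ maximizing $L_\sigma(x)$ has $\prod_t\sigma_t=1$.

This does not depend on the choice of admissible parameters. When no $\langle h_t,x\rangle$ vanishes, $f$ is a parity of $k$ comparisons. Such parities have $2^k$-anchor representations of small resolution [4]. The difficulty of $f$ comes from the way it breaks ties.

**Lemma 1.** *The function $f$ has an $m$-anchor representation. It also has an $(m+1)$-anchor representation of resolution $O(m)$.*

An *edge in direction $t$* is a pair $\sigma,\sigma'$ differing only in position $t$. An input $x$ is a *test point* for this edge if
$$\langle h_t,x\rangle=0,\qquad |U_t(x)|\le S/8,\qquad \sigma_{t'}U_{t'}(x),\ \sigma_{t'}V_{t'}(x)\ge S/2\quad(t'\ne t).$$

**Lemma 2.** *Every representation of $f$ with at most $m$ anchors has exactly $m$, and each is nearest to some input. The anchors can be indexed as $a_\sigma$, with scores $\ell_\sigma$, so that at every test point of every edge,*
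$$\operatorname{sgn}(\ell_\sigma-\ell_{\sigma'})=\operatorname{sgn}(L_\sigma-L_{\sigma'}).\tag{1}$$

The proof assigns to each anchor a product set on which $f$ is constant. It then shows that these sets must be almost as large as possible, which determines their shape.

## IV. The Resolution of Optimal Representations

Fix any optimal representation, indexed as in Lemma 2. We use $A_g,B_g,C_g,D_g$ also for the corresponding anchors. The failure of a square to be a parallelogram is measured by
$$d_g=A_g+D_g-B_g-C_g .$$
Let $\beta_g=(w_g)_i(d_g)_i$, where $i$ is the first coordinate of $Y_g$, and let $\gamma_g=\langle\xi_g,d_g\rangle$. Call an edge *plain* if neither endpoint is a $D_g$. Error terms in vector equations are entrywise.

The next lemma collects the linear consequences of (1).

**Lemma 3.** *There is a number $E>0$ such that the following hold.*

*(a) For each plain edge in direction $t$, $a_\sigma-a_{\sigma'}=\alpha h_t+O(E)$ for some real $\alpha$.*

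*(b) For every $g$,*
$$d_g=\beta_gw_g+\gamma_g\xi_g+O(E),\qquad \|A_g\|^2+\|D_g\|^2-\|B_g\|^2-\|C_g\|^2=2\gamma_g+O(nE).$$

*(c) We have $\beta_N\ge E$. For $g<N$, we have $\beta_g\ge2\beta_{g+1}$ and $3\beta_{g+1}\le\gamma_g\le2\beta_g$.*

If the anchors are in their intended positions, part (b) makes $\gamma_g$ of order $\beta_g^2$, and part (c) passes this bound to the next square. They could avoid this by moving far away in some direction. The probes prevent such a move in every coordinate.

**Lemma 4.** $\beta_N\le2^{-2^{N/24-4}}$.

A positive signed sum of four entries of resolution $r$ is at least $2^{-4r}$. Since $\beta_N$ is such a sum, Lemma 4 gives $r\ge2^{m/96-6}$. Together with Lemmas 1 and 2, this proves Theorem 1. The additional anchor in Lemma 1 works by disabling one probe.

## V. Concluding Remarks

Saving a single anchor can raise the resolution from linear to exponential. For $Mn\le m\le2^{\sqrt{n/M}}$ with $m$ a power of two, the worst-case resolution needed by functions of NN complexity $m$ lies between $2^{\Omega(m)}$ and $2^{O(m\log m)}$.

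We do not know whether the logarithm is necessary, or whether $\sqrt n$ in Corollary 1.1 can be replaced by $n$. It also remains to locate the transition from polynomial to exponential resolution between $m=n+1$ and $m=Mn$.

## Appendix: Proofs of the Theorems and Lemmas

### 1) Proofs for Section II

**Proof of Theorem 2.** Take an optimal representation $a_1,\dots,a_m$, and fix a nearest anchor $a_{i(x)}$ for each input. For unknown forms $G_i(x)=2\langle y_i,x\rangle-c_i$, consider the system
$$G_{i(x)}(x)-G_j(x)\ge1\quad\text{for all }x\text{ and all }j\text{ whose label is not }f(x).\tag{2}$$
For large $\omega$, it is solved by $y_i=\omega a_i$ and $c_i=\omega\|a_i\|^2$. Its coefficients lie in $\{0,\pm1,\pm2\}$. By Cramer's rule and clearing denominators, it has an integer solution with $(mn)^{O(1)}$ bits. We use that solution in (a) and (b).

(a) Put $y_i'=y_i+e_i/5$ for $i<m$, and $y_m'=y_m$. The differences in (2) remain positive. The vectors $y_i'-y_m'$ with $i<m$ are independent: their leading minor is a monic integer polynomial evaluated at $1/5$, and so is nonzero.

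Requiring $\|y_i'+u\|^2-c_i$ to be independent of $i$ is therefore a linear system in $u$ of full row rank. It has a rational solution with $n^{O(1)}$ bits. The scores of the anchors $y_i'+u$ equal $2\langle y_i',x\rangle-c_i$ up to a common term.

(b) Let a bar denote deletion of the last coordinate. For each $i$ and $s=\pm1$, put $c=2sy_{in}-c_i$ and take the anchor $\bigl(\lambda\bar y_i,\ s(\tfrac12+\lambda c)\bigr)$, with the label of $a_i$. When $x_n=s$, its score is
$$\tfrac34+\lambda G_i(x)-\lambda^2(\|\bar y_i\|^2+c^2).$$
When $x_n=-s$, its score tends to $-5/4$ as $\lambda\to0$. A choice $\lambda=2^{-(mn)^{O(1)}}$ therefore represents $f$.

(c) We use [11, Theorem 1.2], applied to a sum of squares. Given $m$ quadratic polynomials in $\nu$ variables with $\tau$-bit integer coefficients, each connected component of their common real zero set contains a point with a real univariate representation of degree $(2\nu)^{O(m)}$ and coefficient length $\tau(2\nu)^{O(m)}$. By resultants and Cauchy's root bound, its coordinates have absolute value at most $2^{\tau(2\nu)^{O(m)}}$.

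Consider the polyhedron defined by (2) and $\omega\ge1$, and the set $\mathcal Z$ defined by the $m$ equations $\|y_i\|^2=\omega c_i$. They intersect. Let $F$ be a face of least dimension that meets $\mathcal Z$. Then $\mathcal Z$ misses the relative boundary of $F$. So $\mathcal Z\cap F$ is open and closed in $\mathcal Z\cap\operatorname{aff}F$, and contains one of its components.

The affine hull has a rational parametrization with $(mn)^{O(1)}$ bits. The cited theorem now gives a point of $\mathcal Z\cap F$ with coordinates bounded by $2^P$, where $P=(mn)^{O(m)}$. The anchors $y_i/\omega$ have scores $G_i/\omega$, so they represent $f$ with a score gap of at least $2^{-P}$. Rounding to $O(P)$ binary places preserves the representation. ∎

### 2) Proofs for Section III

**Proof of Lemma 1.** Let $v_\sigma$ be the gradient of $L_\sigma$. It suffices to obtain the scores $2\lambda L_\sigma$ for some $\lambda>0$, up to a common term and errors smaller than $\lambda\theta$.

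*With $m$ anchors.* Take $\lambda=2^{-b}$ and the anchors $\lambda v_\sigma$. For $\sigma=D_g$, put
$$\eta_g=\Bigl\langle\xi_g,\ \sum_t\sigma_th_t+\theta\pi_\sigma\mathbf 1_T\Bigr\rangle ,$$
so that $|\lambda\eta_g|\le1/2$. Define $\varepsilon_g>0$ by
$$12\lambda\varepsilon_g^2=2\kappa_g(1-\lambda\eta_g)-\lambda\kappa_g^2 .$$
The right side lies in $[\kappa_g/2,3\kappa_g]$. Choosing $\kappa_1,\dots,\kappa_N,\theta$ successively small enough therefore gives admissible parameters. Since $w_g$ is orthogonal to $\xi_g$, $\mathbf 1_T$ and every $h_t$, each score equals
$$2\lambda L_\sigma(x)-\lambda^2\sum_t\|h_t\|^2-\lambda^2\theta^2\pi_\sigma^2J .$$
The last term is smaller than $\lambda\theta$ in absolute value when $\theta$ is small.

*With $m+1$ anchors.* Choose admissible parameters with all successive ratios equal to $1/100$. Put $Z=100/\theta$ and $g_0=g(q)$. Use the following anchors:

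- $\lambda v_\sigma+Ze_q$, if $\sigma$ is not a $D_g$;
- $\lambda v_\sigma+(Z+\lambda\kappa_g/Z)e_q$, if $\sigma=D_g$ and $g\ne g_0$;
- both $\lambda v_\sigma+Ze_q\pm(2-\delta)e_p$, where $\delta=\lambda\kappa_{g_0}(Z-1)$, if $\sigma=D_{g_0}$.

Only $v_{D_{g_0}}$ has a nonzero $q$-coordinate, and its $p$-coordinate is zero. Of the last two anchors, the one whose sign agrees with $x_p$ has the higher score. Its $p$-coordinate contributes $2\delta-\delta^2$, which combines with the cross term $-2\lambda\kappa_{g_0}Z$ to give $-2\lambda\kappa_{g_0}-\delta^2$.

Expanding, the best score belonging to each $\sigma$ is
$$2Zx_q-Z^2+2\lambda L_\sigma(x),$$
with error at most $2\lambda/Z+\lambda^22^{O(m)}$. A suitable $\lambda=2^{-O(m)}$ makes this error smaller than $\lambda\theta$. All entries then have resolution $O(m)$. ∎

**Proof of Lemma 2.** If there are fewer than $m$ anchors, add anchors that are never nearest. Add tiny constants to the scores so that each input has a unique *winner*, which is one of its nearest anchors. Steps 1–3 use these perturbed scores.

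*Step 1: product sets.* Write $x=(x',x'')$, where $x''$ consists of the second halves of the blocks. Split each score as $\varphi_a(x')+\psi_a(x'')$. We are free to move a constant between the two summands.

A *row* is an $x'$ with every $U_t\equiv0\pmod4$. A *column* is an $x''$ with every $V_t\equiv2\pmod4$. On a row and a column, $f$ is determined by the parity of the number of true comparisons $U_t>-V_t$.

Say that $a$ *owns* a row if $\varphi_a$ is maximal there, and owns a column if $\psi_a$ is maximal there. If $a$ owns both, it wins on their combination. Since its label is fixed, we obtain:

> (†) If $a$ owns two rows whose vectors $(U_1,\dots,U_k)$ differ only in position $t$, it owns no column with $-V_t$ between their two values of $U_t$. The same holds with rows and columns exchanged.

Put $K=S/2$. For each $i\in\{0,\dots,K-1\}^k$, fix a row with $U_t=4i_t-S$ and a column with $-V_t=4i_t-S+2$. Identify both with $i$.

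We can choose the constants so that the grid columns are partitioned into sets $Q_a$ of size $K^k/m$, with $a$ owning all of $Q_a$. Indeed, take an assignment with these sizes that maximizes the total of the $\psi_a$, and use the dual variables of this transportation problem, as in [12]. Partition the grid rows into sets $P_a$ owned by $a$.

*Step 2: the sets are extremal.* Obtain $P_a'$ from $P_a$ by deleting its last point on each axis-parallel line. This deletes at most $kK^{k-1}$ points. By (†), the projections of $P_a'$ and $Q_a$ to any one coordinate are disjoint. Hence
$$|P_a'|\,|Q_a|\le(K/2)^{2k}=(K^k/m)^2,$$
and $|P_a|\le K^k/m+kK^{k-1}$ for every $a$. Since the $P_a$ partition the grid, it follows that
$$|P_a'|\ge\Bigl(1-\frac{km^2}{K}\Bigr)\frac{K^k}{m}\ge(1-10^{-4})\frac{K^k}{m}.$$

Fix $a$ and $t$. Let $\nu$ and $\nu'$ be the largest numbers of points of $P_a'$ and $Q_a$, respectively, on a line in direction $t$. Disjointness of the projections gives
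$$\nu+\nu'\le K,\qquad |P_a'|\,|Q_a|\le\nu\nu'(K/2)^{2k-2}.$$
Thus $\nu,\nu'\ge0.495K$.

The values of $U_t$ and $-V_t$ on these two lines span intervals in $[-S,S]$ of length at least $0.98S$. By (†), the intervals are disjoint. So one contains $[S/16,15S/16]$ and the other contains $[-15S/16,-S/16]$. Put $\sigma(a)_t=+1$ if the row interval is the upper one, and $\sigma(a)_t=-1$ otherwise.

Let $\Omega_\sigma$ be the nonempty set of all row–column pairs satisfying
$$\sigma_tU_t,\ \sigma_tV_t\in[S/16,15S/16]\quad\text{for every }t.$$
By (†), any owner $a$ of the row or column of such a pair has $\sigma(a)=\sigma$. Hence $a\mapsto\sigma(a)$ is onto, and so is a bijection. Its inverse $\sigma\mapsto a_\sigma$ gives an anchor that wins throughout $\Omega_\sigma$. In particular, no anchor was added at the start, and $a_\sigma$ has the label of $\sigma$.

*Step 3: test points.* Scores are affine, so $a_\sigma$ is the unique winner throughout $\operatorname{conv}\Omega_\sigma$. We claim that this hull contains every $y\in[-3/4,3/4]^n$ with
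$$\sigma_tU_t(y),\ \sigma_tV_t(y)\in[S/8,7S/8]\quad\text{for every }t.\tag{3}$$

To see this, round $y$ randomly to a sign vector with mean $y$, treating the groups independently. In a group of weight at least 2, we can keep the sum within 2 of its original value. This is because a slab of the cube between consecutive even sums has only sign vectors as vertices.

In a group of weight 1, we can instead prescribe the sum to be 0 or 2 modulo 4. Each of these two classes of sign vectors is closed under negation. Averaging the neighbors of a sign vector $u$ in the other class gives $(1-2/64)u$. The hull of either class therefore contains $[-3/4,3/4]^{64}$.

This fixes the required residues of $U_t$ and $V_t$, and changes each by at most $S/32+128\le S/16$. The claim follows.

Now let $x$ be a test point for $\{\sigma,\sigma'\}$ in direction $t$, with winner $a_\tau$. Let $y$ equal $\tau_t/2$ on block $t$, $\tau_{t'}/4$ on each other block $t'$, and zero elsewhere. By the claim, $a_\tau$ wins at $y$, and therefore also at $(x+y)/2$.

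This midpoint lies in $[-3/4,3/4]^n$. It satisfies (3) for whichever of $\sigma,\sigma'$ agrees with $\tau$ in position $t$. Hence $\tau\in\{\sigma,\sigma'\}$. The largest form $L$ at $x$ also has its index in this pair. The two labels are opposite, so (1) holds, strictly, for the original scores. ∎

### 3) Proofs for Section IV

**Proof of Lemma 3.** The implied constants in this proof do not depend on $J$. By (1), if $x,x'$ are test points with $L_\sigma>L_{\sigma'}$ at $x$ and $L_\sigma<L_{\sigma'}$ at $x'$, then
$$\langle a_\sigma-a_{\sigma'},\,x-x'\rangle>0.\tag{4}$$

All test points needed below exist. Given at most four prescribed block variables, make every group of block $t$ sum to zero, and set the unprescribed variables of each other block $t'$ to $\sigma_{t'}$. Variables outside the blocks are unrestricted.

*Step 1: definition of $E$.* Call every test point of a plain edge *neutral*. For the edges $D_gB_g$ and $D_gC_g$, call a test point neutral if $W_g=0$ and $X_g=1$. At neutral points,
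$$L_\sigma-L_{\sigma'}=\theta(\pi_\sigma-\pi_{\sigma'})T(x).$$

Take $j\in T$, excluding $s_g$ if the edge contains $D_g$. Make the other variables of $T$ sum to zero, and flip $x_j$. By (4), $(a_\sigma-a_{\sigma'})_j$ has the sign of $\pi_\sigma-\pi_{\sigma'}$. Thus coordinate $j$ increases along
$$B_N,\dots,B_g,\ A_g,\ C_g,\dots,C_N .$$
For $j\ne s_g$, the same holds with $D_g$ in place of $A_g$. Define
$$E_j=(C_N-B_N)_j,\qquad E=\max_{j\in T}E_j>0 .$$
All the edge differences just considered have absolute value at most $E$.

For distinct $i,j,j'\in T$, take a point with $T(x)=1$ and $(x_i,x_j,x_{j'})=(-1,1,1)$, and flip these three variables. Applying (4) to $A_NB_N$ and $C_NA_N$ and adding gives $E_i<E_j+E_{j'}$. Hence all but at most one of the $E_j$ exceed $E/2$.

*Step 2: parts (a) and (b).* Consider a plain edge or an edge $D_gB_g$ or $D_gC_g$. Let $t$ be its direction, and put $\Delta=a_\sigma-a_{\sigma'}$. Fix the variables of $T$ as in the single-variable flip of Step 1.

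At every neutral point with these values, that flip reverses the sign of $\ell_\sigma-\ell_{\sigma'}$ and changes it by at most $4E$. So $|\ell_\sigma-\ell_{\sigma'}|\le4E$ there. Consequently $\langle\Delta,x-x'\rangle=O(E)$ for any two such points.

Apply this to the following moves, never touching $s_g$ when the edge contains $D_g$.

- Flip one variable outside $T$ and block $t$, and also outside $Y_g$ if the edge contains $D_g$. Its entry in $\Delta$ is $O(E)$.
- Exchange two opposite variables of $Y_g$. The entries of $\Delta$ on $Y_g$ agree up to $O(E)$.
- Exchange two opposite variables of weight $2^j$ in block $t$. Their entries equal a common value $\Delta^{(j)}$ up to $O(E)$.
- In one half of block $t$, raise two variables of weight $2^j$ and lower one of weight $2^{j+1}$. This gives $\Delta^{(j)}=\Delta^{(j+1)}/2+O(E)$.

Summing a geometric series in the last relation gives $\Delta^{(j)}=\alpha2^j+O(E)$. Therefore
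$$\Delta=\alpha h_t+\beta w_g+\gamma\xi_g+O(E).\tag{5}$$
Here $\beta=\gamma=0$ for a plain edge, and otherwise $\gamma$ is chosen to match coordinate $s_g$. This proves (a). Evaluating the score difference at one of these neutral points gives
$$\|a_\sigma\|^2-\|a_{\sigma'}\|^2=2\gamma+O(nE).\tag{6}$$

Apply (5) to both expressions
$$d_g=(D_g-B_g)-(C_g-A_g)=(D_g-C_g)-(B_g-A_g).$$
The first involves a multiple of $h_1$, and the second a multiple of $h_2$. Compare them at a heaviest coordinate of block 1 other than $s_g$. This shows that the multiple of $h_1$ is entrywise $O(E)$.

The coefficients $\beta,\gamma$ of the edge $D_gB_g$ thus equal $\beta_g,\gamma_g$ up to $O(E)$, which gives the first statement of (b). The second follows from (6) for $D_gB_g$ and $C_gA_g$.

*Step 3: part (c).* The vectors $D_g-B_g$ and $D_g-C_g$ each equal $d_g$ plus a plain edge difference in the same direction. Similarly, $D_g-D_{g+1}$ equals $d_g-d_{g+1}$ plus three plain edge differences in its direction $t$. By (a) and (b), we can evaluate (4) on these edges. The multiples of $h_t$ contribute nothing.

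We use the following pairs of test points. In each row, $L_{D_g}$ is the larger form at $x$ and the smaller one at $x'$.

| Edge | Quantities | At $x$ | At $x'$ | Consequence of (4) |
|---|---|---|---|---|
| $D_gB_g$ | $(W_g,X_g)$, with $T(\cdot)>0$ | $(0,1)$ | $(0,-1)$ | $\gamma_g\ge-O(E)$ |
| $D_gB_g$ | $(W_g,X_g)$, with $T(\cdot)<0$ | $(2,-1)$ | $(0,1)$ | $\beta_g\ge\gamma_g-O(E)$ |
| $D_gD_{g+1}$ | $(W_g,X_g,W_{g+1})$ | $(0,1,-2)$ | $(0,-1,-12)$ | $\gamma_g\ge5\beta_{g+1}-\lvert\gamma_{g+1}\rvert-O(E)$ |

These prescriptions are compatible by (P1). Change only the variables required. If $s_g$ lies in block $t$, also flip an opposite variable of its group. The points then differ in at most seven coordinates, which justifies the error terms.

The first two rows give $|\gamma_g|\le\beta_g+O(E)$. Hence, for an absolute constant $M_0\ge1$ and all $g<N$,
$$\gamma_g\ge4\beta_{g+1}-M_0E,\qquad \beta_g\ge\gamma_g-M_0E.\tag{7}$$

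Choose $T'\subset T$ of size $(J-1)/2$ on which $E_j>E/2$. On $D_NC_N$, compare a point with $(W_N,X_N,T)=(2,1,J)$ to one with values $(0,1,1)$, obtained by flipping $T'$ and one variable of $Y_N$. On $D_NB_N$, compare $(2,1,-J)$ to $(0,1,-1)$ in the same way. Adding the two instances of (4) gives
$$2\beta_N+O(E)>\sum_{j\in T'}E_j>\frac{J-1}{4}E .$$
Fix $J$ large enough that this implies $\beta_N\ge M_0E$. Downward induction in (7) now proves (c). ∎

**Proof of Lemma 4.** Put
$$R=\sqrt n+\max_\sigma\|a_\sigma\|,\qquad z_g=B_g+C_g-A_g,\qquad z=z_{3N/4}.$$
The numbers $E$, $\beta_g$ and $|\gamma_g|$ are all at most $4R$.

*Step 1: the quadratic relation.* Since $D_g=z_g+d_g$, we have the identity
$$\|A_g\|^2+\|D_g\|^2-\|B_g\|^2-\|C_g\|^2=\|d_g\|^2+2\langle d_g,z_g\rangle+2\langle B_g-A_g,\,C_g-A_g\rangle .$$
The last term is $O(nER)$ by Lemma 3(a), because $h_1$ and $h_2$ have disjoint supports.

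Also, $z_g-z$ is a sum of at most $3k$ plain edge differences, in directions where $\mu_g$ and $\mu_{3N/4}$ disagree. By (P2), it is $O(kE)$ on $Y_g$ and at $s_g$. Substituting Lemma 3(b) therefore gives
$$12\beta_g^2+\gamma_g^2=2\gamma_g\bigl(1-\langle\xi_g,z\rangle\bigr)-2\beta_g\langle w_g,z\rangle+O(nER).\tag{8}$$

Call an index $h\le N/2$ *low* if $\langle w_h,z\rangle$ and $\langle\xi_h,z\rangle$ are both nonpositive, and *high* if both are nonnegative. The signs have period 4 and the supports have period 3. So any 12 consecutive indices up to $N/2$ contain a low index and a high index in each residue class modulo 3. For low $h$, (8) and $0<\gamma_h\le2\beta_h$ give
$$2\gamma_h+2\beta_h|\langle w_h,z\rangle|\le16\beta_h^2+O(nER).\tag{9}$$

*Step 2: the probes bound the error.* Put $\beta_*=\beta_{N/2-11}$. Fix a coordinate $s$, let $g=g(s)$, and choose a low $h\in(N/2-12,N/2]$ with $h\equiv g\pmod3$. Then $w_g=\pm w_h$. Lemma 3(c) gives $\beta_g\le\beta_h\le\beta_*$ and $\gamma_g\le\gamma_h$. Combining (8) for $g$ with (9) for $h$ yields
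$$\gamma_g\bigl(1+|\langle e_s,z\rangle|\bigr)=O(\beta_*^2+nER).$$
Since $g\le3N/4$, Lemma 3(c) also gives $\gamma_g\ge2^{N/4}E$. Maximizing over $s$, we obtain
$$2^{N/4}E\,(1+\|z\|_\infty)=O(\beta_*^2+nER).\tag{10}$$

Every anchor is nearest to some input, so the norms of any two anchors differ by at most $2\sqrt n$. Hence
$$R\le3\sqrt n+\|z\|+\|d_{3N/4}\|.$$
By Lemma 3, the last term is $O(\sqrt n\,2^{-N/2}R)$, which is at most $R/2$. So $R=O\bigl(\sqrt n(1+\|z\|_\infty)\bigr)$, and (10) becomes
$$nER=O\bigl(n^{3/2}2^{-N/4}\bigr)\,(\beta_*^2+nER).$$
The factor tends to zero as $m$ grows, because $n\le m=4N$. For large $M$, the error terms in (8) and (9) are therefore at most $\beta_*^2$ in absolute value.

*Step 3: repeated squaring.* For a high index $h\le12$, (8) gives
$$12\beta_h^2\le2\gamma_h+\beta_*^2\le4\beta_h+\beta_h^2 .$$
Thus $\beta_h\le4/11$, and so $3\beta_{13}\le2/3$. For a low index $h\le N/2-11$, (9) and Lemma 3(c) give
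$$3\beta_{h+1}\le\gamma_h\le(3\beta_h)^2 .$$

The sequence $\beta_g$ decreases, and every 12 consecutive indices in this range contain a low index. It follows that
$$3\beta_{12(i+1)+1}\le(3\beta_{12i+1})^2\qquad\text{whenever }12(i+1)\le N/2-11 .$$
Starting at $i=1$, we can square at least $N/24-3$ times. Hence
$$\beta_N\le(2/3)^{2^{N/24-3}}\le2^{-2^{N/24-4}}. \qquad\blacksquare$$
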